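\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lto}{\leftarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Quantile Effects Without Additivity]{Network and Panel Quantile Effects Without Additivity:\\ The Minimax Rate under Latent Orderings}
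\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how precisely the quantile effects of a binary treatment can be learned from an $I\times J$ network or panel when the two-way unobserved effects need not be additive. Outcomes are conditionally independent across the $n$ cells. At each outcome level, their conditional distribution function is assumed to be monotone in an unknown ordering of the rows and an unknown ordering of the columns. We construct simultaneous confidence bands for distributions, quantiles and quantile effects that are valid in finite samples for any type of outcome. If treatments are drawn independently, with propensities that are bounded away from zero and one but otherwise unrestricted, the distribution bands have width of order $1/\min(I,J)+(\log n)^{3/4}/\sqrt n$. We prove that this is the minimax rate, logarithm included. It is also the minimax rate for quantile effects when densities are bounded below. The exponent $3/4$ comes from up-right matching in the plane. The result concerns statistical precision: the bands require a search over orderings, and we give no polynomial-time algorithm.
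\end{abstract}

\maketitle

\section{Introduction}

Data indexed by senders and receivers, or by individuals and periods, make it possible to control for confounders that are never observed. \citet{CFW}, henceforth CFW, showed how to use this possibility to learn about quantile effects. They model the probability that the outcome of the pair $(i,j)$ is at most $y$ as $\Lambda(x_{ij}'\beta(y)+\alpha_i(y)+\gamma_j(y))$, where $\Lambda$ is the logistic distribution. When $I$ and $J$ grow at the same rate, they obtain bands of width $n^{-1/2}$. The model is very flexible in $y$, but at each $y$ the two effects must add up on the logit scale. This excludes simple interactions. If trade between two countries is limited by the less developed partner, for example, two exporters can look the same in a poor market and different in a rich one. No choice of link makes that pattern additive. How much of the precision obtained by CFW is owed to additivity?

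We find that, for a binary treatment with overlap, only a factor $(\log n)^{3/4}$ is. We keep a single qualitative implication of the additive model: at each outcome level, the senders can be ordered and the receivers can be ordered so that the conditional distribution function is monotone in both. The orderings are unknown and may change with the outcome level and the treatment. Without controls, the model has no link function, no factor structure and no smoothness. Controls can be added through a bounded logit index. The propensity score is an arbitrary array, bounded away from zero and one.

There are three main results. Theorem \ref{th:cover} gives simultaneous bands whose coverage is guaranteed in finite samples, conditional on the treatments. Theorem \ref{th:width} shows that, under independent assignment with overlap and with a fixed number of controls, the distribution bands have width of order
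\begin{equation}\label{eq:rate}
r_n=\frac{1}{I\wedge J}+\frac{(\log n)^{3/4}}{\sqrt n}.
\end{equation}
Theorem \ref{th:lower} shows that no estimator or confidence interval can improve on $r_n$, for distributions, quantile effects or average effects. The upper and lower bounds match for every shape of the array. The first term of $r_n$ has the order of the classical incidental parameter bias. The second term dominates when $I$ and $J$ are comparable, and it rules out a root-$n$ limit theory that holds uniformly over the model. Both terms are a price for what is unobserved. Without controls, a researcher who knew either the orderings or the propensities would attain $n^{-1/2}$ at each outcome level (Proposition \ref{pr:oracle}).

The exponent $3/4$ has a geometric source. The level sets of a monotone array are staircases. The largest chance imbalance between treated and untreated cells over all staircases is of order $\sqrt n(\log n)^{3/4}$, by the up-right matching theorem of \citet{Shor} and \citet{LS}. That theorem is about known coordinates, and each half of our result needs a further argument. For the upper bound, a union bound over orderings would cost $\log n$ and hide the exponent. We show that, near a given array, the orderings cost only a constant amount of entropy per row and column. For the lower bound, the imbalance matters only if it cannot be detected and corrected. We construct staircases that collect it while leaving no trace in the data.

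The results have clear limits. Our outcome model contains that of CFW for a binary treatment, but our rate needs random assignment with overlap given the unobserved effects, whereas CFW can extrapolate through their index. We do not treat continuous treatments or dependence between the pairs $(i,j)$ and $(j,i)$. Our bands are conservative and optimal only in rate. We do not know how to compute them in polynomial time.

\paragraph{\textbf{Literature review}} We compare with earlier work along two lines: what is assumed about the unobserved effects, and what is being estimated. CFW build on the bias corrections of \citet{FW}. Recent work on distributional effects with two-way heterogeneity includes \citet{Szini}, on distribution regression in sparse networks, and \citet{CGWW}, on quantile regression. Both keep an additive index. Nonseparable models are studied by \citet{FFW}, who use low-rank approximations, by \citet{AI}, who study identification, and by \citet{DHZ}. The last paper obtains normal inference on period-specific average effects under a Lipschitz factor model, and it estimates the propensity score from the same latent similarities as the outcome regression. We use neither smoothness nor any structure in the propensity score.

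Our ordering restriction is the double monotonicity of item response theory \citep{Mokken}. Statisticians know it as a bivariate isotonic matrix with unknown permutations \citep{Chatterjee,SBGW,MPW,PCV}. That literature estimates the matrix or the orderings from complete or uniformly sampled entries, with rates that are sharp up to logarithms. We estimate a functional under confounded sampling, and the logarithm is what separates our problem from a root-$n$ problem. We are not aware of an earlier minimax rate for this problem.

The procedure combines known devices. Residual balancing without a propensity model is due to \citet{AIW} and \citet{HW}. Intervals that allow for worst-case bias follow \citet{Donoho} and \citet{AK}. Our split-sample confidence set is a least squares version of \citet{WRB}, and the passage from distributions to quantiles is that of \citet{CFMW}. Lower bounds that perturb the propensity and the regression together appear in \citet{RTLV}. The main new ingredients are the local complexity bound in Lemma \ref{lem:local} and the construction in Lemma \ref{lem:hidden}.

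\paragraph{\textbf{Plan of the paper}} Section \ref{sec:model} sets out the model and the estimands. Section \ref{sec:bands} constructs the bands and states their coverage. Section \ref{sec:theory} gives the upper and lower bounds on the rate, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} states five technical lemmas and derives the theorems from them. Appendix \ref{app:lemmas} proves the lemmas.

\paragraph{\textbf{Notation}} We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $N=I\vee J$. For arrays, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm, and $\mathbf 1$ is the array of ones. For a nondecreasing function $F$, $F^\lto(\tau)=\inf\{y:F(y)\ge\tau\}$, with $\inf\emptyset=\infty$. We identify a distribution function with its measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

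\section{Model and Parameters of Interest}\label{sec:model}

\subsection{Distribution Regression Model with Latent Orderings} The data are $(y_{ij},t_{ij},z_{ij})$ for $(i,j)\in\mD\subseteq[I]\times[J]$, where $y_{ij}$ is a real outcome, $t_{ij}\in\{0,1\}$ is a treatment and $z_{ij}$ is a vector of controls. We assume that $I,J\ge2$ and that at most $N$ cells are missing from $\mD$, which allows for the missing diagonal of a network. Let $n=|\mD|$, so that $n\ge IJ/2$. Let $\mC$ collect the controls and the unobserved row and column effects $v_i$ and $w_j$, whose dimension is unrestricted. All probabilities are conditional on $\mC$.

Call $m\in[0,1]^{I\times J}$ \emph{doubly ordered} if its rows and columns can be permuted so that it is nondecreasing in both indexes. Let $\mO$ be the set of these arrays. To bring in the controls, define
\[
G(s,m)=\Lambda\{s+\Lambda^{-1}(m)\}=\frac{me^s}{1-m+me^s},\qquad s\in\R,\ m\in[0,1].
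\]
Let $\mS\subseteq[-B,B]^{\mD}$ be a known compact set of index arrays. Suppose that it has a subset of at most $e^H$ elements that approximates each member within $1/n$ in the maximum norm. Put
\[
\mF=\big\{(G(s_{ij},m_{ij}))_{(i,j)\in\mD}:s\in\mS,\ m\in\mO\big\}.
\]
With no controls, $\mS=\{0\}$, $H=0$ and $G(0,m)=m$. With $d$ controls bounded by one, the leading choice is $s_{ij}=z_{ij}'\beta$ with $\|\beta\|_1\le B$, for which $H=d\log(1+2Bn)$.

\begin{assumption}[Outcomes]\label{as:model}
There are distribution functions $F_{ij,k}$, $k\in\{0,1\}$, determined by $\mC$, such that:
\begin{itemize}
\item[(i)] Sampling: given all the treatments, the $y_{ij}$ are independent, and $y_{ij}$ has distribution $F_{ij,k}$ if $t_{ij}=k$.
\item[(ii)] Model: for every $y\in\R$ and $k\in\{0,1\}$, the array $(F_{ij,k}(y))_{(i,j)\in\mD}$ belongs to $\mF$.
\end{itemize}
\end{assumption}

The index $s$, the array $m$ and the two orderings may all depend on $y$ and $k$. If the model is wanted only on an interval of outcome levels, one can censor the outcome at the ends of the interval, because the arrays $0$ and $\mathbf 1$ belong to $\mF$.

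\begin{remark}[Special cases]
The model of CFW with $x_{ij}=(t_{ij},z_{ij}')'$ has $m_{ij}=\Lambda(k\beta_t(y)+\alpha_i(y)+\gamma_j(y))$, which is doubly ordered. We need a known bound on the index of the controls, but no bound on the effects, no rank condition and no density. Without controls, Assumption \ref{as:model} also covers every nonseparable model $y_{ij}=\varphi(t_{ij},v_i,w_j,u_{ij})$ in which $\varphi$ is nondecreasing in scalar $v_i$ and $w_j$, and the $u_{ij}$ are i.i.d.\ given $\mC$ and the treatments.
\end{remark}

\subsection{Estimands} As in CFW, the targets are the finite population distributions, quantiles and quantile effects
\[
F_k(y)=\frac1n\sum_{(i,j)\in\mD}F_{ij,k}(y),\qquad Q_k(\tau)=F_k^\lto(\tau),\qquad \Delta(\tau)=Q_1(\tau)-Q_0(\tau),
\]
for $\tau\in(0,1)$. The average effect is the difference between the means of $F_1$ and $F_0$. These quantities are causal when the potential outcomes are independent of the treatments given $\mC$.

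\section{Estimation and Uniform Inference}\label{sec:bands}

\subsection{Balancing over a Confidence Set} By a \emph{half-line} we mean a set $(-\infty,y]$ or $(-\infty,y)$, or one of $\emptyset$ and $\R$. For a half-line $A$ and a treatment level $k$, define the arrays $Y(A)=(1\{y_{ij}\in A\})$ and $f(A)=(F_{ij,k}(A))$. Since $\mF$ is compact, $f(A)\in\mF$. For any array of weights $\omega$ that vanishes outside the cells with $t_{ij}=k$,
\begin{equation}\label{eq:identity}
nF_k(A)=\ip{\omega}{Y(A)}+\ip{\mathbf 1-\omega}{f(A)}-\ip{\omega}{Y(A)-f(A)}.
\end{equation}
The first term is observed and the third is noise. We confine $f(A)$ to a confidence set, and choose $\omega$ so that the second term varies little over that set.

\begin{algorithm}[Distribution Bands]\label{alg}
Fix a confidence level $p\in(0,1)$ and let $u^2=\frac12\log\{6n/(1-p)\}$. Give each cell an independent label, uniform on $\{1,2,3\}$. For each $k\in\{0,1\}$, let fold $q$ consist of the cells with treatment $k$ and label $q$. Write $D^q$ for its indicator array and $\|a\|_{(q)}^2=\sum D^q_{ij}a_{ij}^2$. Let $\mA_k$ consist of $(-\infty,y]$ and $(-\infty,y)$ for every outcome $y$ in fold 1. For each $A\in\mA_k$, with $Y=Y(A)$:
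\begin{enumerate}
\item Let $\widehat f$ minimize $\|Y-g\|_{(1)}^2$ over $g\in\mF$.
\item Let $\mG=\{g\in\mF:\|Y-g\|_{(2)}^2\le\|Y-\widehat f\|_{(2)}^2+u^2\}$.
\item Among arrays that vanish outside fold 3, let $\widehat\omega$ minimize
\[
R(\omega)=\tfrac12\max_{g,h\in\mG}\ip{\mathbf 1-\omega}{g-h}+u\|\omega\|.
\]
\item Let $b_k(A)=R(\widehat\omega)/n$ and
\[
\widetilde F_k(A)=\frac1n\Big[\ip{\widehat\omega}{Y}+\tfrac12\max_{g\in\mG}\ip{\mathbf 1-\widehat\omega}{g}+\tfrac12\min_{g\in\mG}\ip{\mathbf 1-\widehat\omega}{g}\Big].
\]
\end{enumerate}
Ties are broken by a fixed rule. Finally, with $A$ ranging over $\mA_k$, set
\[
L_k(y)=0\vee\max_{A\subseteq(-\infty,y]}\{\widetilde F_k(A)-b_k(A)\},\qquad
U_k(y)=1\wedge\min_{A\supseteq(-\infty,y]}\{\widetilde F_k(A)+b_k(A)\},
\]
where an empty maximum is $-\infty$ and an empty minimum is $+\infty$.
\end{algorithm}

Given $\mS$ and $p$, the algorithm involves no tuning parameter and no unknown constant.

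\subsection{Uniform Inference} The functions $L_k$ and $U_k$ are nondecreasing, so they can be inverted and differenced as in \citet{CFMW}.

\begin{theorem}[Finite-Sample Coverage]\label{th:cover}
Let Assumption \ref{as:model} hold. Conditional on any array of treatments, with probability at least $p$,
\[
L_k(y)\le F_k(y)\le U_k(y)\qquad\text{for all }y\in\R\text{ and }k\in\{0,1\}.
\]
On this event, for all $\tau\in(0,1)$ and $k\in\{0,1\}$, $U_k^\lto(\tau)\le Q_k(\tau)\le L_k^\lto(\tau)$ and
\[
U_1^\lto(\tau)-L_0^\lto(\tau)\le\Delta(\tau)\le L_1^\lto(\tau)-U_0^\lto(\tau).
\]
\end{theorem}

Coverage does not require overlap. A design that is uninformative about $F_k$ produces wide bands.

\begin{remark}[Computation]
Steps 1 and 3 optimize over orderings. Even for estimating the array itself, attaining the optimal rate in polynomial time is listed as an open problem by \citet{PCV}. Theorem \ref{th:cover} remains true for any $\widehat f\in\mF$ computed from the outcomes of fold 1, and for any compact superset of $\mG$ and any weights on fold 3 computed without the outcomes of fold 3. The width bound below is proved only for Algorithm \ref{alg} as stated.
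\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

The width of the bands depends on how the treatment is assigned.

\begin{assumption}[Assignment]\label{as:overlap}
The $t_{ij}$ are independent, and $e_{ij}=\Pr(t_{ij}=1)\in[e_0,1-e_0]$ for a constant $e_0>0$.
\end{assumption}

\begin{remark}[Assumption \ref{as:overlap}]
Probabilities are conditional on $\mC$, so $e_{ij}$ can be any function of the controls and the unobserved effects. It need not be monotone, smooth or of low rank, and in general it cannot be estimated. Algorithm \ref{alg} does not use $e_0$.
\end{remark}

\subsection{Width of the Bands}

\begin{theorem}[Upper Bound]\label{th:width}
Let Assumptions \ref{as:model} and \ref{as:overlap} hold, and let $p\le1-1/n$. There is a constant $C$, depending only on $B$ and $e_0$, such that with probability at least $p-1/n$ the bands cover as in Theorem \ref{th:cover} and
\[
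\max_k\sup_{y\in\R}\{U_k(y)-L_k(y)\}\le\delta_n:=C(r_n+H/n).
\]
On this event, $Q_k(\tau-\delta_n)\le U_k^\lto(\tau)\le L_k^\lto(\tau)\le Q_k(\tau+\delta_n)$ for all $\tau\in(\delta_n,1-\delta_n)$.
\end{theorem}

The quantile and quantile effect bands therefore have length $O(\delta_n)$ wherever the densities are bounded below. For a discrete outcome, the band for $Q_k(\tau)$ is a single point whenever $\tau$ is more than $\delta_n$ away from the values taken by $F_k$ and from zero and one.

\begin{remark}[Controls]
With the linear index, $H/n=O(r_n)$ as long as $d=O(\sqrt n/(\log n)^{1/4})$. One may also put in $\mS$ an interactive term $\lambda_i'\phi_j$ of fixed dimension with bounded entries. Then $H=O(N\log n)$, and the width is $O(\log n/(I\wedge J))$. We do not claim that this last rate is sharp.
\end{remark}

\subsection{Optimality} The lower bound already holds in a small and regular submodel. Let $\mathcal P_0$ consist of the following laws on the complete array, with no controls. The propensities lie in $[1/4,3/4]$. Untreated outcomes are uniform on $[0,2]$. A treated outcome is uniform on $[0,1]$ with probability $m_{ij}$ and uniform on $[1,2]$ otherwise, where $m\in\mO$ has entries in $[1/4,3/4]$. For each $y$, $F_{ij,1}(y)$ is a nondecreasing function of $m_{ij}$. Hence Assumptions \ref{as:model} and \ref{as:overlap} hold with $e_0=1/4$, and one pair of orderings serves for all $y$.

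\begin{theorem}[Lower Bound]\label{th:lower}
Let $\theta$ be $F_1(1)$, the average effect, or $\Delta(\tau)$ for a fixed $\tau\in(0,1)$. There is $c>0$, depending at most on $\tau$, such that along any sequence of dimensions $I,J\ge2$ with $n=IJ\to\infty$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\Pr\in\mathcal P_0}\Pr\big(|\widehat\theta-\theta|\ge c\,r_n\big)\ge\tfrac12,
\]
where the infimum is over all estimators. Moreover, any confidence interval for $\theta$ with coverage at least $p>1/2$ throughout $\mathcal P_0$ has, under some law in $\mathcal P_0$, length at least $c\,r_n$ with probability at least $2p-1-o(1)$.
\end{theorem}

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Let the array be complete, fix $B$ and $e_0\le1/4$, and suppose that $0\in\mS$ and $H=O(nr_n)$. As $n\to\infty$,
\[
\inf_{\widehat F}\ \sup_{\Pr}\ \E\max_k\sup_y|\widehat F_k(y)-F_k(y)|\ \asymp\ \frac1{I\wedge J}+\frac{(\log n)^{3/4}}{\sqrt n},
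\]
where $\Pr$ ranges over the laws that satisfy Assumptions \ref{as:model} and \ref{as:overlap}. If in addition $F_0$ and $F_1$ are required to have support $[0,2]$ and densities at least $1/4$, the minimax mean absolute error has this same order for the average effect and for $\Delta(\tau)$ at each fixed $\tau$.
\end{corollary}

\subsection{Known Orderings or Known Propensities} The loss relative to $n^{-1/2}$ arises only when both the orderings and the propensities are unknown.

\begin{proposition}[Two Benchmarks]\label{pr:oracle}
Let Assumptions \ref{as:model} and \ref{as:overlap} hold on the complete array with $\mS=\{0\}$, and fix $y$ and $k$. If either the propensities or the orderings of $(F_{ij,k}(y))$ are known, then $F_k(y)$ has an estimator with root mean squared error at most $3/(e_0\sqrt n)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For a binary treatment assigned independently with overlap, two latent orderings are enough to support inference on quantile effects. In arrays with comparable dimensions, giving up additivity costs exactly a factor of order $(\log n)^{3/4}$ in precision. In elongated arrays the incidental parameter order $1/(I\wedge J)$ becomes a limit on every method. The main question that we leave open is how much of this precision can be attained in polynomial time.

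\appendix

\section{Proofs of Main Text Results}\label{app:main}

Throughout, $\eps$ denotes a collection of independent uniform signs, and $\Gamma=nr_n+H$. Each of $N$, $\sqrt{IJ}(\log IJ)^{3/4}$ and $\log n$ is at most $C\Gamma$. An \emph{upper set} in a product of two ordered sets contains, with each point, all points that are at least as large in both coordinates. For orderings $\pi$ of the rows and $\sigma$ of the columns, $\mO(\pi,\sigma)$ is the set of arrays in $[0,1]^{I\times J}$ that are nondecreasing in both. Each such array is a mixture of indicators of upper sets, because $m=\int_0^11\{m>x\}\,dx$.

Besides Hoeffding's inequality and the Wiener chaos decomposition \citep{Janson}, we use three published results.

\smallskip
\noindent(R1) \emph{Up-right matching} \citep{Shor,LS,RT}. Let $X_1,\dots,X_\nu$ be i.i.d.\ uniform on $[0,1]^2$, $\nu\ge2$, and let $W_\nu=\max_V|\sum_l\eps_l1\{X_l\in V\}|$, where $V$ ranges over upper sets. Then
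\[
c\sqrt\nu(\log\nu)^{3/4}\le\E W_\nu\le C\sqrt\nu(\log\nu)^{3/4}.
\]
The sources state this for the number of points left unmatched by a maximum up-right matching of plus and minus points. By Hall's theorem its expectation is within a factor of two of $\E W_\nu$.

\smallskip
\noindent(R2) \emph{Convex concentration} \citep[Theorem 6.10]{BLM}. If $\zeta$ has independent entries in $[-b,b]$ and $\Phi$ is convex and $\rho$-Lipschitz, then $\Pr\{\Phi(\zeta)>\E\Phi(\zeta)+2b\rho\sqrt{2x}\}\le e^{-x}$ for $x>0$. Consequently, if $T_1,\dots,T_M$ lie in the ball of radius $\rho$ about zero,
\begin{equation}\label{eq:union}
\E\max_a\sup_{g\in T_a}|\ip{\eps}{g}|\le\max_a\E\sup_{g\in T_a}|\ip{\eps}{g}|+C\rho\sqrt{\log(2M)}.
\end{equation}

\noindent(R3) \emph{Contraction} \citep[Theorem 4.12]{LT}. If each $\psi_l$ is $1$-Lipschitz with $\psi_l(0)=0$, then $\E\sup_{x\in T}|\sum_l\eps_l\psi_l(x_l)|\le2\,\E\sup_{x\in T}|\sum_l\eps_lx_l|$ for bounded $T$.

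\subsection{Technical Lemmas} The first lemma moves (R1) to a grid.

\begin{lemma}[Staircases on a Grid]\label{lem:grid}
(i) For fixed $\pi$ and $\sigma$,
\[
\lambda:=\E\sup_{m\in\mO(\pi,\sigma)}|\ip{\eps}{m}|\le C\sqrt{IJ}(\log IJ)^{3/4}.
\]
(ii) If $Z$ is a $K\times K$ standard normal array and $K$ is large, then
\[
\E\max_V\sum_{(a,b)\in V}Z_{ab}\ge cK(\log K)^{3/4},
\]
where $V$ ranges over the upper sets of $[K]^2$.
\end{lemma}

The second lemma is the key to the upper bound. A union bound over all orderings would give $\rho\sqrt{N\log N}$ in place of its last term.

\begin{lemma}[Local Complexity]\label{lem:local}
For every $m^\circ\in\mO$ and $\rho\ge\sqrt N$,
\[
\E\sup_{m\in\mO,\ \|m-m^\circ\|\le\rho}|\ip{\eps}{m-m^\circ}|\le C\sqrt{IJ}(\log IJ)^{3/4}+C\rho\sqrt N.
\]
\end{lemma}

\begin{lemma}[One Threshold]\label{lem:offset}
Let $f\in[0,1]^{\mD}$, let the $\zeta_{ij}$ be independent, centered and bounded by $b$, and let $\phi(x)=x$ or $\phi(x)=x^2$. For $\delta,x>0$, with probability at least $1-e^{-x}$,
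\[
\Big|\sum_{(i,j)\in\mD}\zeta_{ij}\,\phi(g_{ij}-f_{ij})\Big|\le\delta\|g-f\|^2+C(\Gamma+x)\qquad\text{for all }g\in\mF,
\]
where $C$ depends only on $\delta$, $b$ and $B$.
\end{lemma}

\begin{lemma}[All Thresholds]\label{lem:uniform}
Let Assumptions \ref{as:model} and \ref{as:overlap} hold, and put $\omega^*_{ij}=D^3_{ij}/\E D^3_{ij}$. With probability at least $1-1/n$, the following hold for both $k$, all half-lines $A$ and all $g\in\mF$, where $f=f(A)$, $Y=Y(A)$ and $C$ depends only on $B$ and $e_0$.
\begin{itemize}
\item[(i)] For $q=1,2$,
\[
\tfrac{e_0}{12}\|g-f\|^2-C\Gamma\le\|Y-g\|_{(q)}^2-\|Y-f\|_{(q)}^2\le2\|g-f\|^2+C\Gamma.
\]
\item[(ii)] $|\ip{\mathbf 1-\omega^*}{g-f}|\le\|g-f\|^2+C\Gamma$.
\item[(iii)] If $A'\supseteq A$ is a half-line and $A'\setminus A$ contains no outcome of fold 1, then $nF_k(A'\setminus A)\le C\Gamma$.
\end{itemize}
\end{lemma}

The last lemma is the key to the lower bound. Let $\ell_1\ge\ell_2=K^9$, $n_1=K\ell_1$ and $n_2=K\ell_2$, and let $\xi$ be an $n_1\times n_2$ standard normal array. Let $\pi:[n_1]\to[K]$ and $\sigma:[n_2]\to[K]$ be uniformly random labelings with classes of equal size, independent of each other and of $\xi$. They cut the array into $K^2$ tiles. Let $Z_{ab}$ be the sum of $\xi$ over tile $(a,b)$, divided by $\sqrt{\ell_1\ell_2}$. Let $\widetilde Z$ be the doubly centered version of $Z$, whose rows and columns sum to zero. Let $V(\widetilde Z)$ be the upper set of $[K]^2$ that maximizes $\sum_{V}\widetilde Z_{ab}$, with ties broken by a fixed rule. Define
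\[
T_{ij}(\xi,\pi,\sigma)=1\{(\pi(i),\sigma(j))\in V(\widetilde Z)\},\qquad\overline T(\xi)=\E[T(\xi,\pi,\sigma)\mid\xi].
\]

\begin{lemma}[A Hidden Staircase]\label{lem:hidden}
For large $K$ there is a number $\kappa$ such that
\[
\frac{c(\log K)^{3/4}}{\sqrt{n_1n_2}}\le\kappa\le\frac{4K}{\sqrt{n_1n_2}},\qquad
\E\Big\|\frac{\overline T(\xi)-\overline T(-\xi)}2-\kappa\xi\Big\|^2\le\frac CK.
\]
\end{lemma}

Thus, once the labels are averaged out, the odd part of the best staircase is almost a fixed multiple of $\xi$, cell by cell.

\subsection{Proof of Main Text Theorems}

\begin{proof}[\bf Proof of Theorem \ref{th:cover}]
Condition on the treatments, the labels and all outcomes with label 1. This fixes $\mA_0$, $\mA_1$ and every $\widehat f$. Take $A\in\mA_k$, and let $f=f(A)$ and $x=\|\widehat f-f\|_{(2)}$. By Hoeffding's inequality, with probability at least $1-e^{-2u^2}$,
\[
\|Y-f\|_{(2)}^2-\|Y-\widehat f\|_{(2)}^2=2\sum D^2_{ij}(Y_{ij}-f_{ij})(\widehat f_{ij}-f_{ij})-x^2\le2ux-x^2\le u^2.
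\]
In that case $f\in\mG$. Conditioning further on fold 2 fixes $\widehat\omega$, so $|\ip{\widehat\omega}{Y-f}|\le u\|\widehat\omega\|$ with probability at least $1-2e^{-2u^2}$. When both events occur, \eqref{eq:identity} gives
\begin{equation}\label{eq:cover}
|\widetilde F_k(A)-F_k(A)|\le b_k(A).
\end{equation}
There are at most $2n$ pairs $(k,A)$, and $6ne^{-2u^2}=1-p$. So \eqref{eq:cover} holds for all of them with probability at least $p$. Monotonicity of $F_k$ then gives $L_k\le F_k\le U_k$. Taking left inverses reverses these inequalities, and subtracting gives the band for $\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:width}]
Work on the event where \eqref{eq:cover} holds for all $(k,A)$ and the conclusions of Lemma \ref{lem:uniform} hold. It has probability at least $p-1/n$. Note that $u^2\le C\log n$.

Fix $A\in\mA_k$. Since $f\in\mF$, the middle term of Lemma \ref{lem:uniform}(i) is nonpositive for $q=1$ and $g=\widehat f$. Hence $\|\widehat f-f\|^2\le C\Gamma$. For $g\in\mG$, the case $q=2$ gives
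\[
\tfrac{e_0}{12}\|g-f\|^2-C\Gamma\le\|Y-\widehat f\|_{(2)}^2-\|Y-f\|_{(2)}^2+u^2\le C\Gamma.
\]
So $\|g-f\|^2\le C\Gamma$ throughout $\mG$. By Lemma \ref{lem:uniform}(ii) and $\|\omega^*\|\le3\sqrt n/e_0$,
\[
nb_k(A)=R(\widehat\omega)\le R(\omega^*)\le C\Gamma+C\sqrt{n\log n}\le C\Gamma.
\]
For $y\in\R$, let $A^-$ be the largest and $A^+$ the smallest member of $\mA_k\cup\{\emptyset,\R\}$ with $A^-\subseteq(-\infty,y]\subseteq A^+$. The set $A^+\setminus A^-$ contains no outcome of fold 1. By \eqref{eq:cover} and Lemma \ref{lem:uniform}(iii),
\[
U_k(y)-L_k(y)\le F_k(A^+\setminus A^-)+4\max_Ab_k(A)\le C\Gamma/n.
\]
The statement on quantiles follows by inverting $F_k-\delta_n\le L_k\le U_k\le F_k+\delta_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lower}]
By symmetry let $I\ge J$. Write $\bar m=n^{-1}\sum m_{ij}$. In $\mathcal P_0$ we have $F_1(1)=\bar m$, the average effect is $1/2-\bar m$, and $Q_0(\tau)=2\tau$. Also $Q_1(\tau)=\tau/\bar m$ if $\tau\le\bar m$, and $Q_1(\tau)=2-(1-\tau)/(1-\bar m)$ otherwise. Each choice of $\theta$ is thus a monotone function of $\bar m$ whose slope is bounded away from zero.

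We construct two priors on $\mathcal P_0$, indexed by $\pm$, with two properties. The resulting laws of the data are at total variation distance $o(1)$. And $\bar m=\mu_n\mp d_n+o_P(d_n)$ under the two priors, for some numbers $\mu_n$ and $d_n\ge cr_n$. With probability tending to one, the priors then place $\theta$ in two intervals at distance at least $cr_n$ from each other. An estimator that is accurate to a third of this distance would yield a test between the priors, and the two error probabilities of any test add up to at least $1-o(1)$. This gives the first claim. Under either prior, an interval with coverage $p$ meets both intervals with probability at least $2p-1-o(1)$, which gives the second claim.

The treatments and the bits $1\{y_{ij}\le1\}$ of the treated cells are sufficient in $\mathcal P_0$, so we compare their laws. If $I>J(\log n)^2$ then $r_n\le C/J$. It therefore suffices to obtain $d_n\ge c/J$ for all shapes, and $d_n\ge c(\log n)^{3/4}/\sqrt n$ when $I\le J(\log n)^2$.

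\smallskip
\noindent\emph{Part 1: the term $1/J$.} For $j<J$ set $m_{ij}=1/4$ and $e_{ij}=1/2$. In the last column set
\[
e_{iJ}=\tfrac12+\tfrac14\eps_i,\qquad m_{iJ}=\tfrac12\pm\tfrac18(\eps_i-\tfrac12).
\]
Sorting the rows by $m_{iJ}$ shows that $m\in\mO$. Under both priors $\Pr(t_{iJ}=1)=1/2$ and $\E[\eps_i\mid t_{iJ}=1]=1/2$, so the two laws of the data are identical. Since $I\to\infty$, the second property holds with $d_n=1/(16J)$.

\smallskip
\noindent\emph{Part 2: the priors for the logarithmic term.} Let $J\le I\le J(\log n)^2$, and set
\[
K=\lfloor n^{1/200}\rfloor,\qquad\ell_2=K^9,\qquad M=\lfloor J/K^{10}\rfloor,\qquad\ell_1=\lfloor I/(MK)\rfloor\ge\ell_2,
\]
with $n_1=K\ell_1$ and $n_2=K\ell_2$. For large $n$ we have $Mn_1\in[I/2,I]$, $Mn_2\in[J/2,J]$, $n_1\le2n_2(\log n)^2$ and $M\ge n^{9/20}/(2\log n)$. Hence
\begin{equation}\label{eq:small}
(n_1n_2)^2/M\to0.
\end{equation}
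Form $M$ groups of $n_1$ rows and $M$ groups of $n_2$ columns. In the remaining rows and columns set $m_{ij}=1/4$ and $e_{ij}=1/2$. Draw a labeling $\pi_a$ for each row group $a$, a labeling $\sigma_b$ for each column group $b$, and a standard normal array $\xi^{ab}$ for each block $(a,b)$, all independent and distributed as in Lemma \ref{lem:hidden}. With $\eta=1/(12M)$ and $\chi=1/\sqrt{2\pi}$, set in block $(a,b)$
\[
e_{ij}=\tfrac12+\tfrac14\operatorname{sign}(\xi^{ab}_{ij}),\qquad
m^\pm_{ij}=\tfrac13+\eta\big[a+b+T_{ij}(\pm\xi^{ab},\pi_a,\sigma_b)\mp\kappa\chi\big].
\]
These entries of $m^\pm$ lie in $[1/3,2/3]$. Order the rows by group and then by label, with the remaining rows first, and do the same for the columns. Within a block $T$ is nondecreasing. On passing to the next block, $a+b$ rises by one and $T$ falls by at most one. So $m^\pm\in\mO$.

Given the labelings, the block totals of $T$ are i.i.d., and their law depends neither on the labelings nor on the sign $\pm$. Therefore $\bar m$ has standard deviation at most $\eta Mn_1n_2/n\le\eta/M$ and mean $\mu_n\mp d_n$, where
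\[
d_n=\frac{\eta\kappa\chi M^2n_1n_2}{n}\ge\frac{\eta\kappa\chi}4\ge\frac{c(\log K)^{3/4}}{M\sqrt{n_1n_2}}\ge\frac{c(\log n)^{3/4}}{\sqrt n}.
\]
The ratio of the standard deviation to $d_n$ is at most $C\sqrt{n_1n_2}/M$, which tends to zero.

\smallskip
\noindent\emph{Part 3: each mixture is close to a product.} Under both priors the treatments $t$ are i.i.d.\ fair coins. Given $t$, the entries of $\xi$ and the labelings are still mutually independent, and the labelings are still uniform. Moreover $\E[\xi_{ij}\mid t]=\frac12\E|\xi_{ij}|=\chi$ when $t_{ij}=1$. Let $P^\pm_t$ be the law of the bits given $t$. Let $\check P^\pm_t$ be the product Bernoulli law with means $\check m^\pm_{ij}=\E[m^\pm_{ij}\mid t]$.

Fix the sign and $t$. Let $h$ and $h'$ be independent draws of $m^\pm-\check m^\pm$ from the posterior. Expanding the squared likelihood ratio gives
\[
1+\chi^2(P^\pm_t\,\|\,\check P^\pm_t)=\E\prod_{t_{ij}=1}\Big(1+\frac{h_{ij}h'_{ij}}{\check m^\pm_{ij}(1-\check m^\pm_{ij})}\Big)\le\E\exp\Big(\sum_{a,b}S_{ab}\Big),
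\]
where $\chi^2(\cdot\|\cdot)$ is the chi-square divergence and $S_{ab}$ is the sum of the fractions over the treated cells of block $(a,b)$. Each $S_{ab}$ has mean zero, and $|S_{ab}|\le6\eta^2n_1n_2$ because $|h_{ij}|\le\eta$. The blocks split into $M$ cyclic diagonals, on each of which $b-a$ is constant modulo $M$. Blocks on one diagonal share no row group and no column group, so they are independent. H\"older's inequality across diagonals and Hoeffding's lemma within each give
\[
\E\exp\Big(\sum_{a,b}S_{ab}\Big)\le\exp\{\tfrac12M^3(6\eta^2n_1n_2)^2\}\le\exp\{(n_1n_2)^2/M\}.
\]
By \eqref{eq:small}, the total variation distance between $P^\pm_t$ and $\check P^\pm_t$ tends to zero uniformly in $t$.

\smallskip
\noindent\emph{Part 4: the two products are close.} For a treated cell in block $(a,b)$,
\[
\check m^+_{ij}-\check m^-_{ij}=2\eta\,\E\Big[\frac{\overline T_{ij}(\xi^{ab})-\overline T_{ij}(-\xi^{ab})}2-\kappa\xi^{ab}_{ij}\ \Big|\ t\Big].
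\]
The Kullback--Leibler divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most six times the squared difference of the means. By Jensen's inequality and Lemma \ref{lem:hidden},
\[
\E\,\mathrm{KL}(\check P^+_t\,\|\,\check P^-_t)\le24\eta^2M^2\,C/K\to0.
\]
Pinsker's inequality and Part 3 show that the two laws of the data are at total variation distance $o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:minimax}]
The lower bounds follow from Theorem \ref{th:lower}, since $\mathcal P_0$ lies in both models. For the upper bounds apply Theorem \ref{th:width} with $p=1-1/n$. The estimator $\widehat F_k=L_k$ has error at most $\delta_n$ outside an event of probability $2/n$, and at most one on that event. Integrating over $[0,2]$ gives the bound for the average effect. For $\Delta(\tau)$, estimate $Q_k(\tau)$ by $L_k^\lto(\tau)$ truncated to $[0,2]$. Since $Q_k$ is $4$-Lipschitz, the error is at most $4\delta_n$ outside the same event if $\delta_n<\tau\wedge(1-\tau)$. It is always at most two, which covers the other case.
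\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:oracle}]
With known propensities, inverse probability weighting is unbiased and has variance at most $1/(e_0n)$. With known orderings, let $I\ge J$ and index the rows in increasing order. Write $f_{ij}=F_{ij,k}(y)$ and $f_{0j}=0$. For each cell, impute $1\{y_{i'j}\le y\}$ from the largest $i'\le i$ with $t_{i'j}=k$, or zero if there is none, and average the imputed values.

Let $X_{lj}$ be the number of consecutive cells of column $j$, starting at row $l$, whose treatment is not $k$. Then $1+X_{lj}$ is stochastically dominated by a geometric variable with mean $1/e_0$, so $\E(1+X_{lj})^2\le2/e_0^2$. Given the treatments, the bias is $-n^{-1}\sum_{j,l}(f_{lj}-f_{l-1,j})X_{lj}$. The increments in each column are nonnegative and sum to at most one. So the bias has $L^2$ norm at most $\sqrt2J/(e_0n)\le\sqrt2/(e_0\sqrt n)$. Cell $(i,j)$ is used at most $1+X_{i+1,j}$ times, so the expected conditional variance is at most $1/(2e_0^2n)$.
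\end{proof}

\section{Proofs of the Technical Lemmas}\label{app:lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lem:grid}]
(i) Divide the unit square into $I\times J$ equal cells and apply (R1) with $\nu=IJ$. Let $S_{ij}$ be the sum of the signs of the points in cell $(i,j)$. The array $S$ has the law of $(\eps_{ij}|S_{ij}|)$, with $\eps$ independent of $|S|$. The mean $\E|S_{ij}|$ is the same for all cells. It is at least $1/e$, because a cell holds exactly one point with at least this probability. Upper sets of the grid are upper sets of the square, so Jensen's inequality gives $\lambda\le e\,\E W_\nu$.

(ii) Divide the square into $K\times K$ half-open cells and take $\nu=K^2\lceil\log K\rceil$. Let $\nu_{ab}$ be the cell counts and $\nu^*$ their maximum. The bound $\E e^{\nu_{ab}}\le\exp\{(e-1)\lceil\log K\rceil\}$ gives $\E\nu^*\le C\log K$. The cells contained in an upper set of the square form an upper set of the grid. On each of the $2K-1$ diagonals, at most one cell meets both the set and its complement. Hence
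\[
W_\nu\le\max_V\Big|\sum_{V}S_{ab}\Big|+2K\nu^*.
\]
By Jensen's inequality, replacing the signs of the points by standard normals costs at most a factor $\sqrt{\pi/2}$ in expectation. It turns $S_{ab}$ into $\sqrt{\nu_{ab}}Z_{ab}$. The function $x\mapsto\E\max_V|\sum_Vx_{ab}Z_{ab}|$ is convex and even in each coordinate, hence nondecreasing in each $|x_{ab}|$. Let $\gamma$ be the expectation in the statement. The empty set is an upper set, so $\E\max_V|\sum_VZ_{ab}|\le2\gamma$. Now (R1) yields
\[
cK(\log K)^{5/4}\le C\sqrt{\log K}\,\gamma+CK\log K,
\]
which proves the claim for large $K$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:local}]
Relabel so that $m^\circ$ is nondecreasing in the natural orderings. Put $\delta^2=\rho^2/N$. For each $m\in\mO$ with $\|m-m^\circ\|\le\rho$, fix orderings in which it is nondecreasing. If three rows satisfy $m_a\le m_b\le m_c$ entrywise, then
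\begin{equation}\label{eq:chain}
\|m_c-m_a\|^2\ge\|m_c-m_b\|^2+\|m_b-m_a\|^2.
\end{equation}

\smallskip
\noindent\emph{Step 1: a coarse partition with few possible values.} Go through the rows of $m$ in increasing order. Start a new group whenever the current row is at distance more than $\delta$ from the first row of the current group. Let $g(i)$ be the number of the group that contains row $i$. Each group has diameter at most $\delta$. The first rows of successive groups are more than $\delta$ apart, so \eqref{eq:chain} gives
\begin{equation}\label{eq:groups}
|g(i)-g(i')|\le1+\|m_i-m_{i'}\|^2/\delta^2.
\end{equation}
Let $m^*$ be $m$ with its rows sorted in increasing order, and let $g^*(i)$ be the group of the $i$th smallest row. Each column of $m^*$ is the increasing rearrangement of that column of $m$, and each column of $m^\circ$ is nondecreasing. Rearrangement cannot increase the distance to a nondecreasing vector \citep[see][]{CFG}. So $\|m^*-m^\circ\|\le\rho$ and $\|m-m^*\|\le2\rho$. By \eqref{eq:groups},
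\[
\sum_i|g(i)-g^*(i)|\le I+4\rho^2/\delta^2\le5N.
\]
The sequence $g^*$ starts at one and has increments in $\{0,1\}$, so it takes at most $2^I$ values as $m$ varies. The integer vector $g-g^*$ takes at most $2^I\binom{5N+I}{I}\le2^{7N}$ values. Thus at most $2^{8N}$ ordered partitions of the rows can arise. The same construction and count apply to the columns. Call these the partitions of level 0.

\smallskip
\noindent\emph{Step 2: refinement.} Suppose that each group of level $l$ has squared diameter at most $2^{-l}\delta^2$. Split it into its longest initial segment with squared diameter at most $2^{-l-1}\delta^2$, and the rest, which may be empty. By \eqref{eq:chain} the rest satisfies the same bound. This defines level $l+1$, for rows and for columns. A refinement is described by one bit for each row and column. Hence the partitions of levels $0,\dots,l$ jointly take at most $2^{(16+2l)N}$ values.

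Let $P_l$ and $\widetilde P_l$ be the orthogonal projections that average over the row groups and the column groups of level $l$. Put $m^{(l)}=P_lm\widetilde P_l$. The diameter bounds give
\begin{equation}\label{eq:approx}
\|m-P_lm\|\vee\|m-m\widetilde P_l\|\le2^{-l/2}\rho,\qquad\|m-m^{(l)}\|\le2^{1-l/2}\rho.
\end{equation}
Let $l^*$ be the least nonnegative integer with $2^{l^*}\ge\log N$, and write
\begin{equation}\label{eq:decomp}
\begin{split}
m-m^\circ={}&(m^{(0)}-m^\circ)+(m-m^{(l^*)})\\
&+\sum_{l<l^*}\Big[(P_{l+1}-P_l)m\widetilde P_l+P_{l+1}m(\widetilde P_{l+1}-\widetilde P_l)\Big].
\end{split}
\end{equation}
For each term we bound the expected supremum over $m$ of its absolute inner product with $\eps$.

\smallskip
\noindent\emph{Step 3: the first two terms.} Once the partitions of level 0 are given, $m^{(0)}$ lies in $\mO(\pi,\sigma)$ for one fixed pair of orderings, because it is constant on blocks and nondecreasing in the group numbers. Also $\|m^{(0)}-m^\circ\|\le3\rho$. By \eqref{eq:union} over at most $2^{16N}$ classes, the first term contributes at most $2\lambda+C\rho\sqrt N$.

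For the second term, classify $m$ by its full orderings $(\pi,\sigma)$, which take at most $(N!)^2$ values. Both $m$ and $m^{(l^*)}$ lie in $\mO(\pi,\sigma)$. By \eqref{eq:union} and \eqref{eq:approx}, the contribution is at most
\[
2\lambda+C2^{-l^*/2}\rho\sqrt{N\log N}\le2\lambda+C\rho\sqrt N.
\]

\smallskip
\noindent\emph{Step 4: one refinement, for given partitions.} Fix the partitions of levels $0,\dots,l+1$ and orderings $(\pi,\sigma)$ compatible with them. Then $(P_{l+1}-P_l)m\widetilde P_l=(P_{l+1}-P_l)m'$, where $m'=P_{l+1}m\widetilde P_l\in\mO(\pi,\sigma)$. We claim that
\begin{equation}\label{eq:link}
\E\sup_{m'\in\mO(\pi,\sigma)}|\ip{\eps}{(P_{l+1}-P_l)m'}|\le C\sqrt{IJ\log(IJ)}.
\end{equation}
It suffices to take for $m'$ the indicator of an upper set $V$. Suppose that a group $A$ of level $l$ splits into nonempty parts $A_1$ and $A_2$. On $A$, $P_{l+1}-P_l$ is the projection on the unit vector
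\[
h_A=w_A\Big(\frac{1_{A_2}}{|A_2|}-\frac{1_{A_1}}{|A_1|}\Big),\qquad w_A=\sqrt{|A_1||A_2|/|A|}\le\tfrac12\sqrt{|A|}.
\]
On a group that does not split, $P_{l+1}-P_l$ is zero. So the inner product in \eqref{eq:link} equals
\[
\sum_A\sum_jX_{Aj}\,w_A(x_{A_2j}-x_{A_1j}),
\]
where $X_{Aj}=\sum_ih_A(i)\eps_{ij}$ and $x_{A_rj}\in[0,1]$ is the fraction of $A_r\times\{j\}$ that lies in $V$. These fractions are nondecreasing in $j$ in the ordering $\sigma$. Their difference vanishes outside the set $E_A$ of columns in which $V$ contains some but not all of $A$. Each $E_A$ is an interval, and the $E_A$ are disjoint. Let
\[
\Xi=\max_A\max_E|E|^{-1/2}\Big|\sum_{j\in E}X_{Aj}\Big|,
\]
where $E$ ranges over intervals of columns. This is a maximum of at most $IJ^2$ absolute values of sums of signs with unit coefficient norm, so $\E\Xi\le C\sqrt{\log(IJ)}$. A nondecreasing sequence on $E_A$ with values in $[0,1]$ is a mixture of indicators of final segments of $E_A$. So the absolute inner product is at most
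\[
\sum_A2w_A\sqrt{|E_A|}\,\Xi\le\Xi\sum_A\sqrt{|A||E_A|}\le\Xi\sqrt{IJ},
\]
by the Cauchy--Schwarz inequality. This proves \eqref{eq:link}. The column terms are handled in the same way.

\smallskip
\noindent\emph{Step 5: summation.} By \eqref{eq:approx}, each of the two terms of level $l$ in \eqref{eq:decomp} has norm at most $2^{-l/2}\rho$. By \eqref{eq:union}, \eqref{eq:link} and the count in Step 2, the sum over $l$ contributes at most
\[
Cl^*\sqrt{IJ\log(IJ)}+C\rho\sum_{l\ge0}2^{-l/2}\sqrt{(l+1)N}.
\]
The series is at most $C\sqrt N$, and $l^*\le C(\log IJ)^{1/4}$. Lemma \ref{lem:grid}(i) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:offset}]
For $|s|\le B$ we have $e^{-B}\le\partial_mG\le e^B$ and $0\le\partial_sG\le1/4$. Replacing $s\in\mS$ by a point within $1/n$ changes both sides of the claimed inequality by at most a constant. So we may fix $s$ and afterwards take a union bound over at most $e^H$ values.

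Write $g=G(s,m)$ entrywise. Let $m^\circ\in\mO$ minimize $\|g-f\|$, and let $g^\circ=G(s,m^\circ)$. Then $\|g^\circ-f\|\le\|g-f\|$ and $\|g-g^\circ\|\le2\|g-f\|$. At most $N$ cells are missing, so
\begin{equation}\label{eq:loc}
\|m-m^\circ\|^2\le4e^{2B}\|g-f\|^2+N.
\end{equation}
Split the sum as $\sum\zeta_{ij}\phi(g^\circ_{ij}-f_{ij})+\sum\zeta_{ij}\psi_{ij}(m_{ij})$. Here $\psi_{ij}$ is $2e^B$-Lipschitz and vanishes at $m^\circ_{ij}$. Let $x'=x+H+C\log n$. By Hoeffding's inequality, the first sum is at most $b\sqrt{2x'}\|g-f\|$ in absolute value, except with probability $2e^{-x'}$.

Let $\Phi_\rho(\zeta)$ be the supremum of the absolute value of the second sum over $m\in\mO$ with $\|m-m^\circ\|\le\rho$. Symmetrization, (R3) and Lemma \ref{lem:local} give $\E\Phi_\rho\le C(\Gamma+\rho\sqrt N)$ for $\rho\ge\sqrt N$. The function $\Phi_\rho$ is convex and $2e^B\rho$-Lipschitz. By (R2), except with probability $e^{-x'}$,
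\[
\Phi_\rho\le C\big(\Gamma+\rho\sqrt{N+x'}\big).
\]
Apply this to $\rho^2=N,2N,4N,\dots$, stopping when $\rho^2\ge IJ$. There are at most $C\log n$ such radii. For a given $m$, the smallest radius with $\rho\ge\|m-m^\circ\|$ satisfies $\rho^2\le3N+8e^{2B}\|g-f\|^2$, by \eqref{eq:loc}. The whole sum is therefore at most $C\Gamma+C(\|g-f\|+\sqrt N)\sqrt{N+x'}$ in absolute value, and this is at most $\delta\|g-f\|^2+C(\Gamma+x)$. The total failure probability is at most $e^{-x}$ if the constant in $x'$ is large.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:uniform}]
Fix $k$. The treatment, label and outcome are independent across cells, and $\E D^q_{ij}\ge e_0/3$. Form a nonrandom grid of half-lines from $\emptyset$, $\R$, and the open and closed half-lines ending at $Q_k(l/n)$ for $l=1,\dots,n-1$. Every half-line off the grid lies between two consecutive grid members whose difference has $F_k$-mass at most $1/n$. Call such a difference a gap.

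For $A$ in the grid, apply Lemma \ref{lem:offset} with $\delta=e_0/24$ and $x=C\log n$ to the sums
\begin{gather*}
\sum D^q_{ij}(Y_{ij}-f_{ij})(g_{ij}-f_{ij}),\qquad\sum(D^q_{ij}-\E D^q_{ij})(g_{ij}-f_{ij})^2,\\
\sum(1-\omega^*_{ij})(g_{ij}-f_{ij}).
\end{gather*}
With probability at least $1-1/(8n)$, each is at most $\frac{e_0}{24}\|g-f\|^2+C\Gamma$ in absolute value, for all $g$, all $q$ and all $A$ in the grid.

The number of cells with treatment $k$ and outcome in a given gap is a sum of independent indicators with mean at most one. With probability at least $1-1/(8n)$, it is at most $C\log n$ for every gap. Passing from any half-line to the grid member below it then changes $f$ by at most one, and $D^qY$ by at most $C\log n$, in the $\ell_1$ norm. The three sums and $\|g-f\|^2$ change by at most $C\log n$. So the bounds extend to all half-lines.

The third bound gives (ii). The second gives $\|g-f\|_{(q)}^2\ge\frac{e_0}6\|g-f\|^2-C\Gamma$. Part (i) follows from this, the first bound and the identity
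\[
\|Y-g\|_{(q)}^2-\|Y-f\|_{(q)}^2=\|g-f\|_{(q)}^2-2\sum D^q_{ij}(Y_{ij}-f_{ij})(g_{ij}-f_{ij}).
\]
For (iii), a fixed set $E$ contains no outcome of fold 1 with probability at most $\exp\{-e_0nF_k(E)/3\}$. So, with probability at least $1-1/(8n)$, every difference $E$ of two grid members with $nF_k(E)\ge C\log n$ contains such an outcome. Any difference of two half-lines contains a difference of grid members, possibly empty, whose mass is smaller by at most $2/n$. A union bound over these events and the two values of $k$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:hidden}]
Let $\Pi$ be the orthogonal projection on the doubly centered $n_1\times n_2$ arrays. Let $\Pi_{\pi\sigma}$ be the projection on those that are also constant on tiles. It has rank $(K-1)^2$, and $\Pi_{\pi\sigma}\xi$ equals $\widetilde Z_{ab}/\sqrt{\ell_1\ell_2}$ on tile $(a,b)$. For given labelings, $T$ depends on $\xi$ only through $\Pi_{\pi\sigma}\xi$. The array $\{\overline T(\xi)-\overline T(-\xi)\}/2$ is the sum of the Wiener chaos components of $\overline T$ of odd degree. We compute the first and bound the rest.

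\smallskip
\noindent\emph{Step 1: degree one.} This component is $\Psi\xi$, where $\Psi_{ij,i'j'}=\E[\overline T_{ij}(\xi)\xi_{i'j'}]$. Permuting the rows or columns of $\xi$ permutes those of $\overline T(\xi)$ in the same way, because the labelings are uniform. So $\Psi_{ij,i'j'}$ depends only on whether $i=i'$ and whether $j=j'$. That is, $\Psi$ is a linear combination of the identity and the operators that average over rows, over columns and over all cells. The last three vanish on the range of $\Pi$. Also $\Psi=\Psi\Pi$, because $\overline T$ depends only on $\Pi\xi$. Hence $\Psi=\kappa\Pi$ for a number $\kappa$. Taking traces,
\[
\kappa(n_1-1)(n_2-1)=\E\ip{T}{\xi}=\E\ip{T}{\Pi_{\pi\sigma}\xi}=\sqrt{\ell_1\ell_2}\ \E\max_V\sum_V\widetilde Z_{ab}.
\]
By the Cauchy--Schwarz inequality the third expression is at most $K\sqrt{n_1n_2}$. This gives the upper bound on $\kappa$.

For the lower bound, $Z$ is a standard normal array, and $Z-\widetilde Z$ consists of row means, column means and the grand mean. The sum of the row means $\bar Z_a$ over an upper set is $\sum_ax_a\bar Z_a$, with $x_a\in[0,K]$ nondecreasing. Its absolute value is at most $K\max_a|\sum_{a'\ge a}\bar Z_{a'}|$, whose expectation is at most $2K$ by Doob's inequality. The column means contribute at most $2K$ as well, and the grand mean at most $K$. By Lemma \ref{lem:grid}(ii),
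\[
\E\max_V\sum_V\widetilde Z_{ab}\ge cK(\log K)^{3/4}-5K.
\]
Since $K\sqrt{\ell_1\ell_2}=\sqrt{n_1n_2}$, the lower bound on $\kappa$ follows for large $K$. Finally,
\begin{equation}\label{eq:first}
\E\|\kappa\Pi\xi-\kappa\xi\|^2\le\kappa^2(n_1+n_2)\le32K^2/n_2\le C/K.
\end{equation}

\smallskip
\noindent\emph{Step 2: odd degrees of at least three.} For given labelings, let $T^{\pi\sigma}_{ij}$ be the sum of these components of $T_{ij}$. Its $L^2$ norm is at most one. Its component of degree $d$ corresponds, under the usual isometry, to a symmetric tensor in the $d$-fold tensor power of the range of $\Pi_{\pi\sigma}$. The $d$-fold tensor power of $\Pi_{\pi\sigma}\Pi_{\pi'\sigma'}$ has operator norm $\|\Pi_{\pi\sigma}\Pi_{\pi'\sigma'}\|_{\rm op}^d$. Summing over $d\ge3$ with the Cauchy--Schwarz inequality gives, for two pairs of labelings,
\[
\big|\E_\xi\big[T^{\pi\sigma}_{ij}T^{\pi'\sigma'}_{ij}\big]\big|\le\|\Pi_{\pi\sigma}\Pi_{\pi'\sigma'}\|_{\rm op}^3.
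\]
The corresponding part of $\overline T$ is the average of $T^{\pi\sigma}$ over the labelings. Its expected squared norm is therefore at most $n_1n_2\,\E\|\Pi_{\pi\sigma}\Pi_{\pi'\sigma'}\|_{\rm op}^3$, where the two pairs are independent.

We have $\Pi_{\pi\sigma}=\Pi_\pi\otimes\Pi_\sigma$, where $\Pi_\pi$ projects on the vectors that sum to zero and are constant on the classes of $\pi$. Let $\nu_{aa'}$ count the rows with $\pi(i)=a$ and $\pi'(i)=a'$. Using normalized class indicators as bases shows that $\|\Pi_\pi\Pi_{\pi'}\|_{\rm op}$ is the operator norm of the $K\times K$ matrix $(\nu_{aa'}/\ell_1-1/K)$. Each count is hypergeometric with $\ell_1$ draws and mean $\ell_1/K$. By Hoeffding's inequality for sampling without replacement, $\E(\nu_{aa'}/\ell_1-1/K)^4\le C/\ell_1^2$. Bounding the operator norm by the Frobenius norm gives
\[
\E\|\Pi_\pi\Pi_{\pi'}\|_{\rm op}^4\le CK^4/\ell_1^2,\qquad\text{so that}\qquad\E\|\Pi_\pi\Pi_{\pi'}\|_{\rm op}^3\le CK^3\ell_1^{-3/2}.
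\]
The column labelings are independent of the row labelings and obey the same bound with $\ell_2$. Hence
\[
n_1n_2\,\E\|\Pi_{\pi\sigma}\Pi_{\pi'\sigma'}\|_{\rm op}^3\le\frac{CK^8}{\sqrt{\ell_1\ell_2}}\le\frac CK.
\]
Together with \eqref{eq:first}, this proves the lemma.
\end{proof}

\end{document}
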